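# The Asymptotic Price of Causal and Decentralized Encoding in the Vector-Valued Witsenhausen Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extra power that the vector-valued Witsenhausen counterexample requires when the decoder is noncausal but the first stage does not know the whole state sequence. The first stage consists of a fixed number $M$ of encoders with $k$ state components each. An encoder observes a prescribed set of the others, has look-ahead $\ell\ge0$, and may learn the remaining states after a delay larger than $\ell$. Let $d=k(\ell+1)$, and let the graph $G$ join two encoders when each observes the other. We work in the regime where the noncausal optimum is nonlinear, which includes zero estimation cost when the noise variance is less than four times the state variance. As $d\to\infty$, the excess power is $\kappa\ln d/(Md)$, with $\kappa$ explicit, times a factor that lies asymptotically between the independence number and the clique cover number of $G$. This determines the leading term whenever the two numbers agree, in particular for a single encoder and for every perfect graph. A pattern with only one-way observations performs, to this order, as if no encoder observed any other.

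## I. Introduction

Witsenhausen's counterexample [1] shows that the information pattern of a linear quadratic Gaussian problem can make its optimal strategy nonlinear. Its vector-valued version [2] brings block coding into the problem. For noncausal decision-makers, the minimum power for zero estimation cost (ZEC) was found in [3], and the power-estimation trade-off was characterized in [4]. The parameters for which linear control is optimal in the scalar problem were recently determined in [5].

A controller usually has to act before it has seen all its data. Zhao, Le Treust and Oechtering therefore studied a causal encoder and gave a single-letter description of its cost region [6]. They then showed that a causal encoder can reach zero estimation cost without cancelling the state [7], and improved the scheme with finer scalar quantizers [8]. These schemes use more power than the noncausal optimum. This raises the question of how much of the difference is forced by the information pattern, and which additional observations remove it.

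We address this question for patterns that combine causality, finite look-ahead, several encoders and delayed sharing [9]. With the notation of the abstract, in the nonlinear regime and for $d\to\infty$, we prove

$$
(\mathsf{ind}(G)-o(1))\frac{\kappa\ln d}{Md}\le P^*-P_\infty\le(\mathsf{cov}(G)+o(1))\frac{\kappa\ln d}{Md}.
$$

Here $P^*$ is the minimum power for a given estimation cost, $P_\infty$ is its noncausal counterpart, and $\mathsf{ind}$ and $\mathsf{cov}$ are the independence and clique cover numbers. The lower bound covers all measurable encoders, with sliding windows and unlimited memory. Neither bound depends on the one-way observations or on the sharing delay, provided that this delay exceeds $\ell$.

A rate loss of $(\ln d)/(2d)$ is known for block codes in lossy compression [10] and channel synthesis [11], and our upper bound builds on this. Finite look-ahead was studied with lattice strategies for interference cancellation in [12], and for real-time coding in [13].

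The main work is in the lower bound, since a design need not use blocks or convey any codeword. We first reveal most of the state to the decoder, in the spirit of genie arguments for fixed delay [14] and of the acyclic subgraph bound of index coding [15]. We then compare the state with a second sample from its posterior distribution, which gives an exchangeable pair in the sense of Stein [16]. This comparison also handles directed cycles of observations, which help in index coding but do not help here.

Section II gives the model and the noncausal benchmark. Section III presents the scheme. Section IV proves the converse and states the main theorem, and Section V concludes. The longer proofs are in the appendix.

## II. System Model

Logarithms are natural and all alphabets are standard Borel. At time $t\in\{1,\dots,n\}$, encoder $i\in\{1,\dots,M\}$ has source state $X_{0,t}^{(i)}\sim\mathcal N(0,Q\mathbb I_k)$ and channel noise $Z_{1,t}^{(i)}\sim\mathcal N(0,N\mathbb I_k)$, where $Q,N>0$. All these vectors are independent. Componentwise,

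$$
X_1=X_0+U_1,\qquad Y_1=X_1+Z_1 .
$$

**Definition 1.** An *information pattern* consists of sets $\mathcal O_i\subseteq\{1,\dots,M\}\setminus\{i\}$, a look-ahead $\ell\ge0$, and a sharing delay $\tau\in\{\ell+1,\ell+2,\dots,\infty\}$. In a *control design* $c$ of length $n$, the action $U_{1,t}^{(i)}$ is a measurable function of

- the source states of encoder $i$ and of the encoders in $\mathcal O_i$, up to time $\min\{t+\ell,n\}$;
- the source states of all encoders up to time $t-\tau$;
- a random variable $\Omega$, common to the encoders and independent of all states and noises.

The decoder's output $U_2$ is a function of the entire array $Y_1$.

**Definition 2.** The costs of a design are

$$
P_c=\frac{\mathbb E|U_1|^2}{nMk},\qquad S_c=\frac{\mathbb E|X_1-U_2|^2}{nMk}.
$$

A pair $(P,S)$ is *achievable* if, for every $\varepsilon>0$, some design has $P_c\le P+\varepsilon$ and $S_c\le S+\varepsilon$. The least $P$ such that $(P,S)$ is achievable is denoted by $P^*(S)$.

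The set of achievable pairs is closed. It is also convex, because designs can be concatenated. For $M=k=1$ and $\ell=0$ we recover the model of [6], [7], with the costs read as upper bounds.

**Definition 3.** The *mutual observation graph* $G$ on $\{1,\dots,M\}$ joins $i$ and $j$ when $j\in\mathcal O_i$ and $i\in\mathcal O_j$. We write $\mathsf{ind}(G)$ for the size of its largest independent set, and $\mathsf{cov}(G)$ for the least number of cliques that partition its vertices.

Fix $0\le S\le QN/(Q+N)$; larger estimation costs need no power. Put $s=\sqrt{S/N}$, and define $\alpha>1$ and $\kappa$ by

$$
Q(1+s)\alpha^2(\alpha-1)=N,\qquad \kappa=Q\alpha(\alpha-1)=\frac{N}{\alpha(1+s)}.\tag{1}
$$

The *nonlinear regime* is the set of parameters with

$$
N<Q(1-s^2)(2-s)^2,\quad\text{or equivalently}\quad\alpha+s<2.\tag{2}
$$

For $S=0$, this reads $N<4Q$. In these parameters, the known noncausal trade-off takes the following form.

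**Theorem 4** ([3] for $S=0$; [4]). *If every action may depend on all source states, the minimum power is*

$$
P_\infty(S)=\begin{cases}Q(\alpha-1)^2+2\kappa-N&\text{if (2) holds,}\\[2pt] \big(\sqrt Q-\sqrt{SN/(N-S)}\big)^2&\text{otherwise.}\end{cases}\tag{3}
$$

Section III and Appendix B also prove this statement, so we do not rely on it.

*Remark 1.* The second value in (3) is attained by scaling each state component, so outside (2) the information pattern has no effect. The boundary of (2) is the critical curve of [5] in different coordinates. We assume (2) from now on.

## III. The Clique Coordination Scheme

The ZEC scheme of [7] uses two auxiliary random variables: a codeword $W_1$ independent of the state, and a discrete description $W_2$ of the state. We keep these roles, but let $W_1$ select a vector quantizer.

Take a clique of $q$ encoders and cut time into segments of $\ell+1$ instants. At the start of a segment, every member knows all $\nu=qd$ state components of the clique in that segment. In this section, $X_0\in\mathbb R^\nu$ denotes that vector. Set

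$$
Q_E=\frac{N}{\alpha^2(1-s^2)}=Q\,\frac{\alpha-1}{1-s},\qquad Q_A=Q-Q_E .
$$

By (2), $Q_A>0$.

**Lemma 5.** *There exist $W_1$ independent of $X_0$, a positive integer $W_2$ determined by $(W_1,X_0)$, and a vector $A$ determined by $(W_1,W_2)$, such that $A\sim\mathcal N(0,Q_A\mathbb I_\nu)$ is independent of $X_0-A\sim\mathcal N(0,Q_E\mathbb I_\nu)$, and*

$$
H(W_2)<I(A;X_0)+\tfrac12(\ln\nu+9).
$$

The construction is the Poisson functional representation of [17], and the coefficient $\frac12$ is known from [11]. Appendix A derives the stated constant.

With $\eta=e^{(\ln\nu+9)/\nu}-1$ and $\alpha'=\alpha\sqrt{1+\eta Q/Q_A}$, the design is

$$
\left|\;
\begin{aligned}
X_1&=\alpha'A+\alpha s\,(X_0-A),\\
U_1&=X_1-X_0,\\
U_2&=\alpha'A+s^2(Y_1-\alpha'A).
\end{aligned}\right.\tag{4}
$$

The vector $Y_1-\alpha'A$ is independent of $A$ and has variance $N/(1-s^2)=\alpha^2Q_E$ per component. Hence the estimation cost is $Ns^2=S$, and

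$$
I(A;Y_1)=\frac\nu2\ln\frac{Q(1+\eta)}{Q_E}=I(A;X_0)+\tfrac12(\ln\nu+9).
$$

The information constraint of [6] therefore holds strictly:

$$
I(W_1,W_2;Y_1)-I(W_2;X_0|W_1)\ge I(A;Y_1)-H(W_2)>0.\tag{5}
$$

Since [6] treats scalar states, Appendix A gives the coding argument showing that the costs of (4) are achievable.

The power cost is $Q_A(\alpha'-1)^2+Q_E(1-\alpha s)^2$. With $\alpha$ in place of $\alpha'$, this equals $P_\infty(S)$. Using $\sqrt{1+x}\ge1+x/2-x^2/8$, the power is thus at most

$$
P_\infty(S)+\kappa\eta+\frac{\alpha Q^2}{4Q_A}\eta^2 .
$$

We run this scheme separately on each clique of a minimum partition of $G$. A clique of size $q$ has weight $q/M$ in the costs, and summing over the cliques gives the following result.

**Theorem 6.** *Under (2), for $d=k(\ell+1)\ge3$,*

$$
P^*(S)\le P_\infty(S)+\frac{\kappa\,\mathsf{cov}(G)}{Md}\big(\ln(Md)+9\big)+O\Big(\frac{\ln^2d}{d^2}\Big),
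$$

*where the implied constant depends only on $Q,N,S$.*

The scheme uses neither one-way observations nor delayed sharing. For $S=0$ it has $X_1=\alpha'A$, so it is a ZEC scheme in the sense of [7].

## IV. The Price of the Information Pattern

We now bound the power of an arbitrary design from below.

**Theorem 7.** *Let $a=\mathsf{ind}(G)$. Under (2), for $d=k(\ell+1)\ge3$,*

$$
P^*(S)\ge P_\infty(S)+\frac{\kappa a}{Md}\left[\ln d-3\ln\ln d-2\ln\frac{2000\,a}{(1-s^2)(2-s-\alpha)}\right].\tag{6}
$$

The proof uses two lemmas. For a design with finite costs, introduce the normalized arrays

$$
X=\frac{\alpha X_0}{\sqrt N},\qquad Y=\frac{Y_1}{\sqrt N},\qquad Z=\frac{Z_1}{\sqrt N},\qquad F=\frac{X_1}{\sqrt N}-sX .
$$

Then $Y=sX+F+Z$, and the components of $X$ have variance $\sigma^2=\alpha^2Q/N$. Let $\mu=\mathbb E[X|Y]$ and

$$
\bar K=\frac{\mathbb E\,D\big(\mathcal P_{X|Y,\Omega}\,\|\,\mathcal N(\mu,\mathbb I)\big)}{nMk},\qquad
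\bar B=\frac{\mathbb E|F+sY-\mu|^2}{nMk}.
$$

The first lemma shows that a nearly optimal design makes both quantities small.

**Lemma 8.** *Under (2) and for $S>0$, every design with finite costs satisfies, whatever its encoders observe,*

$$
P_c-P_\infty(S)+\frac{S_c-S}{\alpha s(1+s)^2}\ge2\kappa\Big(\bar K+\frac{\bar B}4\Big).
$$

The second lemma shows that they cannot both be too small for encoders of which no two observe each other. Its notation is local: subscripts index the encoders.

**Lemma 9.** *Let $m\ge2$, $0\le s<1$ and $g=1-s^2-\sigma^{-2}>0$. Let $\mathcal O_i\subseteq\{1,\dots,a\}\setminus\{i\}$ be such that $j\in\mathcal O_i$ implies $i\notin\mathcal O_j$. Let $X_i\sim\mathcal N(0,\sigma^2\mathbb I_m)$ and $Z_i\sim\mathcal N(0,\mathbb I_m)$, $1\le i\le a$, be independent, and put*

$$
Y_i=sX_i+F_i+Z_i,
$$

*where $F_i$ is a measurable function of $(X_i,X_{\mathcal O_i})$. Let $V$ be a random variable that determines $Y$ and a vector $\mu\in\mathbb R^{am}$. Suppose that*

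$$
K=\mathbb E\,D\big(\mathcal P_{X|V}\|\mathcal N(\mu,\mathbb I)\big),\qquad B=\mathbb E|F+sY-\mu|^2
$$

*are finite. Then*

$$
K\ge a\ln\frac{g(1-s)\sqrt m}{400\,(1+K+B)}.\tag{7}
$$

The lemmas are proved in Appendices B and C. The idea behind (7) is that $V$ must determine a certain quadratic function of each $X_i$ to within $O(1+K+B)$. Under a Gaussian posterior, this function would fluctuate on the scale $\sqrt m$. Each encoder therefore contributes about $\frac12\ln m$ to the divergence.

*Proof of Theorem 7.* Let $S>0$, and fix an independent set $\mathcal I$ of $G$ of size $a$. Put

$$
w=\lceil(\ell+1)/\ln d\rceil,\qquad m=kw .
$$

Then

$$
w\le\ell+1\le\tau,\qquad m\ge\frac d{\ln d}>2,\qquad k(w+\ell)\le d\Big(1+\frac1{\ln d}\Big).\tag{8}
$$

By repeating the design, we may assume that $w+\ell$ divides $n$. Cut time into windows of $w+\ell$ instants. The *head* of a window consists of the source states of the encoders in $\mathcal I$ during its first $w$ instants. Its *context* consists of $\Omega$, the source states of all earlier windows, and the remaining source states of this window.

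Condition on the context. The head and the corresponding noises keep their independent Gaussian laws. During the first $w$ instants, look-ahead does not reach beyond the window. Since $w\le\tau$, no head state has yet been shared. Thus the corresponding part $F_i$ of $F$ depends only on the head states of $i$ and of $\mathcal O_i\cap\mathcal I$. Lemma 9 applies, with $V$ the entire output array. By (1) and (2),

$$
g=(1+s)(2-s-\alpha)>0 .
$$

Let $K_*$ and $B_*$ be the averages of the resulting $K$ and $B$ over windows and contexts. By Jensen's inequality, they also satisfy (7).

Expand $\bar K$ by the chain rule, window by window, placing the head last in each window. The reference law $\mathcal N(\mu,\mathbb I)$ is a product, and every term is nonnegative. Keeping only the head terms, and doing the same for $\bar B$, gives

$$
\gamma:=K_*+B_*/4\le Mk(w+\ell)\big(\bar K+\bar B/4\big).\tag{9}
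$$

Define

$$
\Lambda=\ln d-3\ln\ln d-2\ln\frac{1200\,a}{g(1-s)}\le\ln d .
$$

If $2\gamma\le a\ln d$, then $1+K_*+B_*\le1+4\gamma\le3a\ln d$, and (7) gives $2\gamma\ge a\Lambda$. If $2\gamma>a\ln d$, the same conclusion is immediate. Hence, by (8) and (9),

$$
2\kappa\Big(\bar K+\frac{\bar B}4\Big)\ge\frac{\kappa a\Lambda}{Md\,(1+1/\ln d)}\ge\frac{\kappa a(\Lambda-1)}{Md}.
$$

Insert this in Lemma 8 and let $\varepsilon\to0$ in Definition 2. Since $1200\sqrt e<2000$, we obtain (6).

For $S=0$, use $P^*(0)\ge P^*(S)$ and let $S\downarrow0$. Condition (2) holds for small $S$, and the right side of (6) is continuous in $S$. ∎

Theorems 6 and 7 together give the main result.

**Theorem 10.** *Fix $M$ and $Q,N,S$ satisfying (2), and suppose that $\mathsf{ind}(G)=\mathsf{cov}(G)$. As $d=k(\ell+1)\to\infty$,*

$$
P^*(S)=P_\infty(S)+\frac{\mathsf{cov}(G)}{M}\,Q\alpha(\alpha-1)\,\frac{\ln d}{d}+O\Big(\frac{\ln\ln d}{d}\Big),
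$$

*uniformly in $k$, $\ell$, the delay $\tau>\ell$ and the one-way observations.*

The hypothesis holds for every perfect graph [18]. This includes trees, grids, even rings and all graphs with at most four vertices. Under (2), we note three consequences.

1. **Look-ahead in the model of [7].** For $M=k=1$, the excess power is $\kappa\ln\ell/\ell+O(\ln\ln\ell/\ell)$. No sliding-window encoder improves on segments of length $\ell+1$ in the leading term. At the values $Q=1$, $N=0.15$ used in [7], the minimum ZEC power has limit $P_\infty(0)\approx0.132$ and coefficient $\kappa\approx0.134$.

2. **A causal encoder with a large state.** For $M=1$, fixed $\ell\ge0$ and $k\to\infty$, the excess power is asymptotic to $\kappa\ln k/(k(\ell+1))$. One step of look-ahead asymptotically halves the price of causality.

3. **One-way versus mutual observation.** If no two encoders observe each other, the excess power is asymptotic to $\kappa\ln d/d$, as for isolated encoders. This holds even when every pair is joined by a one-way link. Grouping the encoders into mutually observing pairs halves this leading term.

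*Remark 2.* Under (2), $P^*(S)>P_\infty(S)$ for every pattern of Definition 1, including that of [7]. Indeed, a single encoder with $Mk$ components and any look-ahead $\ell'\ge\ell$ can simulate the pattern, and the bracket in (6) is positive for large $\ell'$.

## V. Conclusion

In the nonlinear regime, the power lost to causality and decentralization is of exact order $\ln d/d$. Its coefficient lies between two parameters of the mutual observation graph, and it is determined whenever they agree. For these graphs, the best design to leading order lets each clique quantize its states jointly and ignore all other information.

Two questions remain open. The first is the coefficient when $\mathsf{ind}(G)<\mathsf{cov}(G)$. The smallest case is the two-way ring of five encoders, where our bounds are 2 and 3. The second is the value of $P^*(S)$ for small $d$, where the constants in our bounds are too large to be useful.

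## Appendix

### A. Proof of Lemma 5 and Achievability of (4)

*Proof of Lemma 5.* Let $\iota(\cdot,\cdot)$ be the information density of the prescribed law of $(X_0,A)$. It has mean $I=I(A;X_0)$ and variance $\nu Q_A/Q\le\nu$.

Let $W_1=(A_j,T_j)_{j\ge1}$, where the $A_j$ are i.i.d. $\mathcal N(0,Q_A\mathbb I_\nu)$ and the $T_j$ are the arrival times of an independent unit-rate Poisson process. Put

$$
W_2=\arg\min_jT_je^{-\iota(X_0,A_j)},\qquad A=A_{W_2}.
$$

Given $X_0$, the points $(A_j,T_je^{-\iota(X_0,A_j)})$ form a Poisson process whose intensity is the prescribed conditional law of $A$ times Lebesgue measure. Hence $A$ has that law, and the minimum $\Theta$ is a unit exponential variable independent of $(X_0,A)$.

Write $\iota=\iota(X_0,A)$. Given $(X_0,A,\Theta)$, the number $W_2-1$ of earlier arrivals is Poisson with mean at most $\Theta e^{\iota}$. Since $\mathbb Ee^{-\iota}=1$, we get $\mathbb E[W_2e^{-\iota}]\le2$, and therefore

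$$
\mathbb E(\ln W_2-\iota)^+\le\mathbb E\ln(1+W_2e^{-\iota})\le\ln3 .
$$

The function $\psi(u)=u+|u-I|/\sqrt\nu$ is nondecreasing and 2-Lipschitz. Comparison with an integral gives $\sum_{j\ge1}e^{-\psi(\ln j)}\le1+2\sqrt\nu\le3\sqrt\nu$. Entropy is at most cross-entropy, so

$$
H(W_2)\le\mathbb E\psi(\ln W_2)+\ln(3\sqrt\nu)\le\mathbb E\psi(\iota)+3\ln3+\tfrac12\ln\nu .
$$

Finally, $\mathbb E\psi(\iota)\le I+1$ and $1+3\ln3<9/2$. ∎

*Achievability of (4).* We use block-Markov coding as in [6], [19]. Since $W_2$ is a function of $(W_1,X_0)$, inequality (5) allows a rate $\varrho$ with

$$
H(W_2|W_1,Y_1)<\varrho<I(W_1;Y_1).
$$

Take $b$ blocks of $n'$ segments each. Independently for each block, draw $\lceil e^{n'\varrho}\rceil$ codewords with i.i.d. entries distributed as $W_1$. Also draw a uniform random binning of the $W_2$-sequences into the same number of bins.

In each block, the clique selects the codeword indexed by the bin of the previous block's $W_2$-sequence; the first block uses index 1. It then applies (4) segment by segment. Every member has the information needed to do so. Averaged over the code, the segments of a block are i.i.d. with the law of (4).

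For fixed $b$ and $n'\to\infty$, the decoder recovers all codeword indices with probability tending to one, because $\varrho<I(W_1;Y_1)$. It then recovers the $W_2$-sequences of the first $b-1$ blocks, because $\varrho>H(W_2|W_1,Y_1)$. These are the usual random coding and random binning bounds, which need only the weak law of large numbers.

Let $\hat A$ be the decoded value of $A$. The decoder outputs

$$
U_2=Y_1-(1-s^2)[Y_1-\alpha'\hat A]_C,
$$

where $[\cdot]_C$ clips each component to $[-C,C]$. In the last block it outputs $Y_1$. Each error component is at most $|Z_1|+C$ in magnitude, so decoding errors contribute a vanishing cost.

Let $n'\to\infty$ and then $b,C\to\infty$. The costs averaged over the code converge to those of (4). These averages are achievable, because the set of achievable pairs is closed and convex. ∎

### B. Proof of Lemma 8

We first allow any $\alpha>0$ in the normalization, and any $0<s<1$. Write $\|\cdot\|^2=\mathbb E|\cdot|^2/(nMk)$, and put

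$$
T=X_1/\sqrt N,\qquad e=X-\mu,\qquad e_1=T-\mathbb E[T|Y],\qquad\delta=\|Y\|^2-\sigma^2 .
$$

Then $\|e_1\|^2\le S_c/N$. Let

$$
\xi=(1+s)X-T-sY=(1+s)(X-T)-sZ,\qquad\hat\xi=\mathbb E[\xi|Y].
$$

We have $F+sY-\mu=(e_1-se)-\hat\xi$, and the two terms are orthogonal. Hence $\bar B=\|e_1-se\|^2+\|\hat\xi\|^2$. Computing $\|\xi\|^2$ in two ways gives

$$
\begin{aligned}
(1+s)^2\|X-T\|^2+s^2&=\|\hat\xi\|^2+\|(1+s)e-e_1\|^2\\
&=\|\hat\xi\|^2+(1+s)\|e\|^2+\tfrac{1+s}{s}\|e_1-se\|^2-\tfrac1s\|e_1\|^2\\
&\ge\bar B+(1+s)\|e\|^2-\frac{S_c}{sN}.
\end{aligned}\tag{10}
$$

Next, $h(X|Y,\Omega)=h(X)+h(Z)-h(Y|\Omega)$. Bound $h(Y|\Omega)$ by the cross-entropy with respect to $\mathcal N(0,\sigma^2\mathbb I)$. This gives $2\bar K\le\|e\|^2+\|Y\|^2/\sigma^2-2$, that is,

$$
\|e\|^2\ge1+2\bar K-\delta/\sigma^2.\tag{11}
$$

Expanding the square and using $\|T\|^2=\|Y\|^2-1$ gives

$$
\|X-T\|^2=\frac\alpha N\big[P_c-Q(\alpha-1)^2\big]+(\alpha-1)(1-\delta).\tag{12}
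$$

Let $\Pi(\alpha)=Q(\alpha-1)^2+\frac{2N}{\alpha(1+s)}-N$. Substituting (11) and (12) into (10) yields

$$
\begin{aligned}
&\frac{\alpha(1+s)^2}{N}\big[P_c-\Pi(\alpha)\big]+\frac{S_c-S}{sN}\\
&\qquad\ge2(1+s)\bar K+\bar B+(1+s)\big[(1+s)(\alpha-1)-\sigma^{-2}\big]\delta .
\end{aligned}\tag{13}
$$

For $\alpha$ as in (1), the coefficient of $\delta$ vanishes, and $\Pi(\alpha)=P_\infty(S)$ under (2). Multiplying by $N/(\alpha(1+s)^2)$ and using $1+s\le2$ proves the lemma. ∎

Lemma 8 and Section III give the first case of (3). For the second case, suppose that (2) fails and use (13) with $\alpha_0=\sqrt{N/(Q(1-s^2))}$. Then $\alpha_0\ge2-s$, so the coefficient of $\delta$ is nonnegative. Moreover, $\Pi(\alpha_0)$ is the second value in (3).

If $\delta\ge0$, the required lower bound follows from (13). If $\delta<0$, then $\|X_1\|^2<SN/(N-S)\le Q$, and it follows from the triangle inequality. In both cases of (3), the lower bound at $S=0$ is obtained by letting $S\downarrow0$.

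### C. Proof of Lemma 9

Put $L=1+K+B$ and $R=F+sY-\mu$. We use two standard facts about probability densities $\pi$ and $q$:

$$
\mathbb E_\pi f\le D(\pi\|q)+\ln\mathbb E_q\exp(f),\qquad
\mathbb E_\pi\Big|\ln\frac\pi q\Big|\le D(\pi\|q)+1 .\tag{14}
$$

The first is the Donsker–Varadhan inequality. The second follows from $x\ln x\ge-\frac12$.

**Step 1: an exchangeable pair.** Given $V$, draw $X'$ from $\mathcal P_{X|V}$ independently of $X$, and put $e'=X'-\mu$. For a function $f$ of $(X,V,X')$, write

$$
\Delta f=f(X,V,X')-f(X',V,X).
$$

Exchanging $X$ and $X'$ preserves the joint law, so $\mathbb E|\Delta f|\le2\mathbb E|f|$.

Condition on $(X,V)$, which fixes $R$, and apply the first inequality of (14) with reference law $\mathcal N(0,\mathbb I)$ for $e'$. Under that law, $\mathbb E\exp|\langle e',R\rangle|\le2\exp(|R|^2/2)$. The same argument applies to each block $i$. Thus

$$
\max\big\{\mathbb E|\langle e',R\rangle|,\ \mathbb E|\langle e_i',R_i\rangle|\big\}\le K+B/2+\ln2.\tag{15}
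$$

Let $p$ and $\phi$ be the densities of $\mathcal N(0,\sigma^2\mathbb I_m)$ and $\mathcal N(0,\mathbb I_m)$. Define the probability density $r=\prod_ir_i$ on triples $(x,y,x')$ by

$$
r_i=p(x_i)\,\phi\big(y_i-sx_i-F_i(x)\big)\,\phi\big(x_i'-F_i(x)-sy_i\big).
$$

Let $\pi$ be the law of $(X,Y,X')$. The $(x,y)$-marginals of $\pi$ and $r$ agree. By convexity of the divergence and (15),

$$
\begin{aligned}
D(\pi\|r)&\le\mathbb E\,D\big(\mathcal P_{X|V}\|\mathcal N(\mu+R,\mathbb I)\big)\\
&=K+B/2-\mathbb E\langle e',R\rangle\le2K+B+\ln2 .
\end{aligned}
$$

Consider any collection of the variables $x_j,y_j,x_j'$ that contains $x_j$ exactly when it contains $x_j'$. Let $q$ and $\tilde\pi$ be the corresponding marginal densities of $r$ and $\pi$. Exchangeability gives $\Delta\ln\tilde\pi=0$ almost surely. By data processing and (14),

$$
\mathbb E|\Delta\ln q|\le2\,\mathbb E\Big|\ln\frac{\tilde\pi}{q}\Big|\le4L.\tag{16}
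$$

**Step 2: isolating one encoder.** Fix $i$. By hypothesis, no $F_j$ with $j\in\mathcal O_i$ depends on $x_i$. Under $r$, the pair $(x_{\mathcal O_i},x'_{\mathcal O_i})$ is therefore independent of $x_i$ and of the two Gaussian noises that generate $y_i$ and $x_i'$.

It follows that $r_i$ is the conditional density, under $r$, of $(x_i,y_i,x_i')$ given $(x_{\mathcal O_i},x'_{\mathcal O_i})$. Likewise, $\bar r_i=\int r_i\,dy_i$ is the conditional density of $(x_i,x_i')$. Each is a ratio of two marginals covered by (16). Hence

$$
\mathbb E|\Delta\ln r_i|\le8L,\qquad\mathbb E|\Delta\ln\bar r_i|\le8L.\tag{17}
$$

**Step 3: a quadratic function that $V$ nearly determines.** Put $u=(1+s)Y_i-\mu_i-sX_i$ and

$$
\Phi_i(x)=\frac{|x-\mu_i|^2}2-\frac{|(1+s)Y_i-\mu_i-sx|^2}2-\frac{|x|^2}{2\sigma^2}.
$$

The arguments of $\phi$ in $r_i$ are $u-R_i$ and $e_i'-R_i$. Write $f_1\equiv f_2$ when $\Delta f_1=\Delta f_2$. Since $|X_i-\mu_i|^2+|e_i'|^2\equiv0$,

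$$
\ln r_i\equiv\Phi_i(X_i)+\langle u,R_i\rangle+\langle e_i',R_i\rangle-|R_i|^2.\tag{18}
$$

Integrating out $y_i$ gives

$$
\ln\bar r_i\equiv-\frac{|X_i|^2}{2\sigma^2}-\frac{|e_i'+su-(1+s)R_i|^2}{2(1+s^2)} .
$$

We have $|e_i'+su|^2=(1+s^2)(|e_i'|^2+|u|^2)-|u-se_i'|^2$, and $u-se_i'$ is unchanged by the exchange. With $\lambda=s(1+s)/(1+s^2)$, we obtain

$$
\ln\bar r_i\equiv\Phi_i(X_i)+\lambda\langle u,R_i\rangle+\frac{1+s}{1+s^2}\langle e_i',R_i\rangle-\frac{(1+s)^2}{2(1+s^2)}|R_i|^2.\tag{19}
$$

The term $\langle u,R_i\rangle$ may be large, but it cancels in a combination of (18) and (19):

$$
\frac{\ln\bar r_i-\lambda\ln r_i}{1-\lambda}\equiv\Phi_i(X_i)+(1+s)\Big(\langle e_i',R_i\rangle-\tfrac12|R_i|^2\Big).
$$

Here $1-\lambda=(1-s)/(1+s^2)\ge(1-s)/2$. By (15), the expression in the last parentheses has expected absolute value at most $L$. Together with (17), this gives

$$
\mathbb E|\Phi_i(X_i)-\Phi_i(X_i')|\le\frac{32L}{1-s}+4L\le\zeta,\qquad\zeta:=\frac{36L}{1-s}.\tag{20}
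$$

**Step 4: the resulting divergence.** Given $V$, the function $\Phi_i$ has the form $\frac g2|x-v_i|^2+\text{const}$ for some vector $v_i$. Under $\mathcal N(\mu_i,\mathbb I_m)$, the variable $|x-v_i|^2$ is noncentral chi-square. It is thus a mixture of central chi-square variables with $j\ge m$ degrees of freedom.

Each of these has density at most $1/\sqrt j$. For $j=2$ the maximum is $1/2$, and for $j\ge3$ Stirling's inequality bounds it by $1/(2\sqrt{\pi(j-2)})$. Hence $\Phi_i$ has density at most $2/(g\sqrt m)$ under the Gaussian law. For every real $z$,

$$
\int\exp\Big(-\frac{|\Phi_i(x)-z|}{\zeta}\Big)\,\phi(x-\mu_i)\,dx\le\frac{4\zeta}{g\sqrt m}.
$$

Now condition on $(V,X')$, under which $X$ has law $\mathcal P_{X|V}$. Apply the first inequality of (14) with reference law $\mathcal N(\mu,\mathbb I)$ and

$$
f(x)=-\frac1\zeta\sum_{i=1}^a|\Phi_i(x_i)-\Phi_i(X_i')| .
$$

The reference law is a product over $i$. Averaging and using (20), we get

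$$
K\ge-a-a\ln\frac{4\zeta}{g\sqrt m}=a\ln\frac{g(1-s)\sqrt m}{144\exp(1)\,L}.
$$

Since $144\exp(1)<400$, this proves (7). ∎
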